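# Feasible Control of Convex Semialgebraic Networks under Independent Disturbances: The Coordination Exponent Is the Cycle Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A process is considered which consists of $n$ subsystems joined into a connected network by $N$ inequality constraints. Each subsystem measures only its own disturbance. The disturbances vary independently, and a feasible control exists for every combination of them. We ask how much the subsystems must be told in order to find one.

For bounded convex semialgebraic models we prove that accuracy $\varepsilon$ is attained with a fixed menu of $O(\varepsilon^{-r})$ allocations of the constraints. Here $r$ is the number $N-n+1$ of independent cycles, less the number lying among undisturbed subsystems. Thus $r\log_2(1/\varepsilon)+O(1)$ broadcast bits suffice. On every network some linear model needs this many, however the messages are interpreted. The exact worst-case exponent of menus is also found when the disturbances are independent only between groups. Examples show that neither convexity nor semialgebraicity can simply be dropped.

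## 1. Introduction

A controller seldom knows all the parameters of the process it operates. Often all that can be verified in advance is that each possible parameter value admits some feasible control.

Brdys [8] gave conditions under which this implies that one control is feasible for all parameter values. His example is a convex–concave system in which every constraint has its own independent parameter. The same phenomenon is basic to robust optimization [2, 3, 15]. It usually disappears once a disturbance enters two constraints, which is the normal situation in a plant, since a disturbed unit affects all its streams. Some information must then be passed, for instance by a coordinator who divides the constraints among the subsystems [12, 13].

This paper determines how much information is needed in the worst case. For convex semialgebraic subsystems with independent, locally measured disturbances, the answer is $\log_2(1/\varepsilon)$ bits for each independent cycle, cycles among undisturbed subsystems being free. A ring of any length therefore costs as much as one number of accuracy $\varepsilon$. The dimensions of the controls and disturbances affect only an additive constant.

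For comparison, rounding every constraint separately gives a menu of order $\varepsilon^{-N}$. Partitioning the disturbance set, as in finite adaptability [4], gives under Lipschitz assumptions an exponent equal to the dimension of that set. Robust network controllers with local information are designed in [10]. The size of message spaces has been studied for efficient resource allocation [16]. To our knowledge, no earlier result bounds the information needed for feasibility by the cycle rank.

## 2. Problem statement and idea of the solution

The network is a connected graph with $n$ vertices (subsystems) and a set $E$ of $N$ edges (links). Parallel links are allowed and loops are not. Let $E_v$ be the set of links at $v$.

Subsystem $v$ has a disturbance $\gamma_v\in\Gamma_v\ne\emptyset$ and a control $c_v\in G_v(\gamma_v)$, where $G_v(\gamma_v)$ is a nonempty compact subset of a Euclidean space. Its demands on its links are given by a continuous mapping

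$$P_v(\cdot,\gamma_v):G_v(\gamma_v)\to[-1,1]^{E_v}.$$

A negative demand is a supply. Each link $e=uv$ imposes the constraint

$$P_{ue}(c_u,\gamma_u)+P_{ve}(c_v,\gamma_v)\le 0. \tag{1}$$

A possibly empty set $V_0$ of subsystems is known to be *certain*, meaning that $\Gamma_v$ is a single point for $v\in V_0$. The others are called uncertain.

**Definition 1.** The cycle rank of a graph is its number of edges, minus its number of vertices, plus its number of components. Let $r_0$ be the cycle rank of the subgraph induced by $V_0$, and put

$$r=N-n+1-r_0 .$$

Thus $r=0$ exactly when no cycle passes through an uncertain subsystem.

**Definition 2.** An *allocation* is a family $b=(b_{ve})$ with $b_{ue}+b_{ve}=0$ for each link $e=uv$. It *$\varepsilon$-serves* $\gamma=(\gamma_v)$ if every subsystem has a control $c_v\in G_v(\gamma_v)$ with

$$P_{ve}(c_v,\gamma_v)\le b_{ve}+\varepsilon\qquad(e\in E_v). \tag{2}$$

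Let $\Gamma$ be the set of possible $\gamma$. An *$\varepsilon$-menu* is a set of allocations such that each $\gamma\in\Gamma$ is $\varepsilon$-served by one of them.

Once a suitable entry has been announced, each subsystem solves (2) from its own measurement, and (1) holds to within $2\varepsilon$.

**Definition 3.** A semialgebraic set has *format* at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities, of degree at most $D$, in at most $D$ variables. The coefficients are unrestricted. The format of a function is that of its graph.

The assumptions are as follows.

- **(A1)** $\Gamma=\prod_v\Gamma_v$, and for every $\gamma\in\Gamma$ there are controls satisfying (1) on all links.
- **(A2)** The sets $G_v(\gamma_v)$ and the functions $P_{ve}(\cdot,\gamma_v)$ are convex.
- **(A3)** The sets $\{(\gamma_v,c_v,P_v(c_v,\gamma_v)):\gamma_v\in\Gamma_v,\ c_v\in G_v(\gamma_v)\}$ are semialgebraic of format at most $D$.

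Neither concavity nor continuity in the disturbances is required.

**Theorem 1.** *Assume (A1)–(A3). For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-menu with at most $C\varepsilon^{-r}$ entries, where $C$ depends only on the network and on $D$. If $r=0$, then (A1) alone gives a single allocation which $0$-serves every $\gamma$.*

**Remark 1.** Suppose in addition that every $\gamma$ admits controls making the left side of (1) at most $-2\varepsilon$ on all links. Applying the theorem to $(P+\varepsilon)/2$ with accuracy $\varepsilon/2$ then gives *exact* feasibility with $O(\varepsilon^{-r})$ allocations.

**Remark 2.** A constraint $\sum_{v\in Q}p_v\le0$ shared by several subsystems is covered by adding a certain junction. Its control $d\in[-2,2]^Q$ satisfies $\sum d_v=0$, its links are $p_v+d_v\le0$, and all demands are then halved. An affine equality is a pair of parallel links. The additive case $p_i(c)+q_i(\gamma_i)\le0$ of Example 1 in [8] is a star with a certain centre, so there $r=0$.

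It is tempting to fix the allocation outside a spanning tree and then use the case $r=0$. This fails, because the disturbances compatible with the fixed values no longer form a product. We proceed through prices instead. For each $\gamma$ we construct an equilibrium whose demands lie in a semialgebraic set independent of $\gamma$. Within this set the variations of the demands obey an approximate conservation law at every subsystem. These laws determine the allocation on a spanning tree from the allocation outside it, up to boundedly many choices.

## 3. Existence theory

From now on, "bounded" and $C$ refer to constants depending only on the network and on $D$. We use three standard facts [5, 11].

- **(S1)** A set defined from sets of bounded format by a first-order formula of bounded length has bounded format.
- **(S2)** A set of bounded format is a union of boundedly many cells. Each cell is a point, or the image of an open cube under a homeomorphism of bounded format. Hence any two points of a cell are joined within it by a continuous path of bounded format.
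- **(S3)** For a continuous function of bounded format on $[0,1]$, boundedly many points cut the interval into open pieces on which the function is $C^1$ and monotone. Hence its total variation is at most $C$ times the length of its range.

We first remove the certain cycles and the bridges.

**Proposition 1.** *The last assertion of Theorem 1 holds. It suffices to prove the first assertion for connected networks without bridges, with $N\ge1$ and $V_0=\emptyset$.*

**Proof.** Merge each component of the subgraph induced by $V_0$ into one subsystem, whose control set incorporates the constraints of its internal links. The new network has cycle rank $r$.

A menu of the new network extends to a menu of the old one with no more entries. Indeed, for a given entry fix a control of each merged subsystem satisfying (2). If there is none, the entry serves no $\gamma$ and is discarded. On an internal link $e=uv$ put $b_{ue}=P_{ue}$ and $b_{ve}=-P_{ue}\ge P_{ve}$. These choices do not depend on $\gamma$.

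Now let $e=uv$ be a bridge, with sides $U\ni u$ and $U'\ni v$. Let $a_U(\gamma_U)$ be the minimum of $P_{ue}$ over those controls of $U$ which satisfy the links inside $U$. Define $a_{U'}$ likewise. By (A1),

$$a_U(\gamma_U)+a_{U'}(\gamma_{U'})\le0$$

for all $\gamma_U$ and all $\gamma_{U'}$. With $a=\sup a_U$ we therefore have $a_U\le a$ and $a_{U'}\le-a$. Fix $b_{ue}=a$, add the conditions $P_{ue}\le a$ and $P_{ve}\le-a$ to the two control sets, and delete $e$. This preserves (A1) and the cycle rank.

Repeat until no bridge remains. If $r=0$, no link remains and one allocation has been fixed. Otherwise, note that both operations preserve (A2), and by (S1) they preserve (A3) with bounded format. The product of menus for the remaining components is a menu, and the cycle ranks of these components add up to $r$. ∎

Until the end of Section 4 the network is as in Proposition 1, so $r=N-n+1$. For $\lambda\in\mathbb R^{E_v}$ define the worst-case cost

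$$h_v(\lambda)=\sup_{\gamma_v\in\Gamma_v}\ \min_{c_v\in G_v(\gamma_v)}\langle\lambda,P_v(c_v,\gamma_v)\rangle .$$

For a price vector $\theta\in\mathbb R^E_+$, let $\theta^v$ be its restriction to $E_v$. Multiply (1) by $\theta_e$ and sum over the links. By (A1) the suprema over the $\gamma_v$ may be taken separately, so

$$\sum_v h_v(\theta^v)\le0 . \tag{3}$$

**Proposition 2.** *There is a semialgebraic function $H_v$ of bounded format, with Lipschitz gradient, such that $h_v\le H_v\le h_v+1$ on $\mathbb R^{E_v}$.*

**Proof.** We use the regularization of Lasry and Lions [14]. Put

$$f(p)=\inf_q\{h_v(q)+N|p-q|^2\},\qquad F(\lambda)=\sup_p\{f(p)-2N|\lambda-p|^2\}.$$

Both $h_v$ and $f$ are $\sqrt N$-Lipschitz. Hence $h_v-\frac14\le f\le h_v$ and $f\le F\le f+\frac18$.

The function $F+2N|\cdot|^2$ is a supremum of affine functions, so it is convex. The function $f-N|\cdot|^2$ is concave, and therefore so is

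$$F(\lambda)-2N|\lambda|^2=\sup_p\{f(p)-N|p|^2-N|p-2\lambda|^2\}.$$

A function with these two properties has a Lipschitz gradient. Take $H_v=F+\frac12$ and apply (S1). ∎

Put $K=N+n$. For $\lambda>0$ and $y\in\mathbb R^{E_v}$ define

$$\varphi_v(\lambda,y)=\langle\lambda,y\rangle-H_v(\lambda),\qquad g_{ve}(\lambda,y)=\lambda_e\bigl(y_e-\partial_eH_v(\lambda)\bigr).$$

**Definition 4.** The set $W_\varepsilon$ consists of all $(\theta,y,\mu)$, with $\theta\in[1/3,K/\varepsilon]^E$, $y_v\in[-1,1]^{E_v}$ and $\mu_v\in\mathbb R^{E_v}$, such that

$$y_{ue}+y_{ve}+1/\theta_e=\varepsilon\qquad(e=uv), \tag{4}$$

and, for all $v$ and $e\in E_v$,

$$\theta_e/3\le\mu_{ve}\le3\theta_e,\qquad|\varphi_v(\mu_v,y_v)|\le K,\qquad|g_{ve}(\mu_v,y_v)|\le K. \tag{5}$$

This set has bounded format and does not depend on the actual disturbance. The next theorem is the central step.

**Theorem 2.** *Assume (A1)–(A3) and let $0<\varepsilon\le1$. For every $\gamma\in\Gamma$ there are controls $c_v\in G_v(\gamma_v)$ and a point $(\theta,y,\mu)\in W_\varepsilon$ with $y_v=P_v(c_v,\gamma_v)$ for all $v$.*

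**Proof.** Each subsystem will respond to its own deformation of the common prices. Let $\operatorname{sat}(t)=\max(-1,\min(1,t))$. Given $\theta>0$ and $y_v$, consider the equation

$$\frac{d\lambda_e}{d\tau}=\lambda_e\operatorname{sat}\bigl(g_{ve}(\lambda,y_v)\bigr)\quad(e\in E_v),\qquad\lambda(0)=\theta^v . \tag{6}$$

Its right side is locally Lipschitz, and $|d\log\lambda_e/d\tau|\le1$. So the solution exists on $[0,1]$ and satisfies $\theta_e/3\le\lambda_e(\tau)\le3\theta_e$. Its endpoint $\Lambda_v(\theta,y_v)=\lambda(1)$ is continuous in $(\theta,y_v)$. Along the solution,

$$\frac{d}{d\tau}\varphi_v(\lambda,y_v)=\sum_{e\in E_v}g_{ve}\operatorname{sat}(g_{ve})\ge0 . \tag{7}$$

Let $M=2K/\varepsilon$. We define a correspondence on the compact convex set $[1/3,M]^E\times\prod_vG_v(\gamma_v)$. At a point $(\theta,c)$ write

$$y_v=P_v(c_v,\gamma_v),\qquad z_e=y_{ue}+y_{ve}-\varepsilon\ge-3 .$$

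The image of this point consists of all $(\theta',c')$ with

$$\theta'_e=\frac1{\max(-z_e,\,1/M)},\qquad c'_v\in\operatorname*{argmin}_{G_v(\gamma_v)}\ \langle\Lambda_v(\theta,y_v),P_v(\cdot,\gamma_v)\rangle .$$

The graph is closed and the values are nonempty. They are convex by (A2), because $\Lambda_v>0$. By Kakutani's theorem there is a fixed point $(\theta,c)$.

At the fixed point $\theta_ez_e\ge-1$ for every link. Together with (3) and Proposition 2, this gives

$$\sum_v\varphi_v(\theta^v,y_v)=\sum_e\theta_e(z_e+\varepsilon)-\sum_vH_v(\theta^v)\ge\varepsilon\sum_e\theta_e-K . \tag{8}$$

On the other hand, $c_v$ minimizes the cost at the prices $\Lambda_v$, so $\langle\Lambda_v,y_v\rangle\le h_v(\Lambda_v)\le H_v(\Lambda_v)$. By (7),

$$\varphi_v(\theta^v,y_v)\le\varphi_v(\Lambda_v,y_v)\le0 . \tag{9}$$

From (8) and (9) we obtain $\theta_e\le K/\varepsilon<M$. Hence $z_e=-1/\theta_e$, which is (4).

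The same two inequalities give $\varphi_v(\theta^v,y_v)\ge-K$ for each $v$. Thus $\varphi_v$ stays in $[-K,0]$ along the solution of (6), and at some time $\tau_v$ the derivative (7) is at most $K$. Its terms are nonnegative and $K\ge1$, so $|g_{ve}|\le K$ at that time for all $e\in E_v$. The choice $\mu_v=\lambda(\tau_v)$ satisfies (5). ∎

**Remark 3.** A fixed point of prices and best responses is the classical device of equilibrium theory [1]. For two subsystems, Theorem 2 is akin to the sandwich theorems [6] that grew out of the mean value inequality of Clarke and Ledyaev [9]. Those theorems separate a convex function from a concave one by an affine function whose slope is a gradient of a function lying between them. The deformation (6) gives an approximate tangency of this kind at all subsystems simultaneously. Its error on each link is proportional to the slack $1/\theta_e$ of that link, and this permits the rounding that follows.

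## 4. A method for menu generation

For each link $e=uv$ choose one end $u$ as its first end.

**Algorithm 1.** The data are the model and an accuracy $\varepsilon\in(0,1]$.

*Step 1.* Form the functions $H_v$ and the set $W_\varepsilon$.

*Step 2.* For $(\theta,y,\mu)\in W_\varepsilon$, let $\sigma_e$ be the integer power of $2$ with $\sigma_e\le1/\theta_e<2\sigma_e$. With $u$ the first end of $e=uv$, put

$$b_{ue}=\sigma_e\lceil y_{ue}/\sigma_e\rceil,\qquad b_{ve}=-b_{ue}.$$

*Step 3.* Output the set $B_\varepsilon$ of all allocations obtained in this way.

Since $\varepsilon/(2K)<\sigma_e\le2$, there are finitely many candidate pairs $(\sigma,b)$. Whether a given pair occurs is a first-order question. For algebraic data it can be decided by quantifier elimination.

**Lemma 1.** *$B_\varepsilon$ is an $\varepsilon$-menu.*

**Proof.** Given $\gamma$, round the point provided by Theorem 2. Then $y_{ue}\le b_{ue}\le y_{ue}+\sigma_e$. By (4),

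$$y_{ve}\le\varepsilon-\sigma_e-y_{ue}\le b_{ve}+\varepsilon .$$

So the controls of Theorem 2 satisfy (2). ∎

**Lemma 2.** *Let $T$ be a spanning tree. Fix the vector $\sigma$ and the values of $b$ on the links outside $T$. Then Step 2 produces at most $C$ allocations with these data.*

**Proof.** Let $W'$ be the set of points of $W_\varepsilon$ which give these data. It is cut out by the inequalities $\sigma_e\le1/\theta_e<2\sigma_e$ for all $e$, and $b_{ue}-\sigma_e<y_{ue}\le b_{ue}$ at the first ends of the links $e\notin T$. The numbers $\varepsilon$, $\sigma_e$ and $b_{ue}$ enter only as coefficients, so $W'$ has bounded format.

By (S2), $W'$ is a union of boundedly many cells. Join any two points of one cell by a path of bounded format in that cell. The following continuous functions have ranges of bounded length on the path:

- $\varphi_v(\mu_v,y_v)$, which lies in $[-K,K]$;
- $\sigma_e\mu_{ve}$, which lies in $[1/6,3]$;
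- $1/(\sigma_e\theta_e)$, which lies in $[1,2]$;
- $y_{ue}/\sigma_e$, where $e\notin T$ and $u$ is its first end.

By (S1) and (S3), their total variations are at most $C$.

Call a link $e=uv$ *steady* if both $y_{ue}/\sigma_e$ and $y_{ve}/\sigma_e$ have total variation at most $C$ on the path. By (4) and the third item, it suffices to check this at one end. In particular, all links outside $T$ are steady.

Except at finitely many points of the path, differentiation of $\varphi_v(\mu_v,y_v)$ gives

$$\sum_{e\in E_v}(\sigma_e\mu_{ve})\,d\Bigl(\frac{y_{ve}}{\sigma_e}\Bigr)=d\varphi_v-\sum_{e\in E_v}g_{ve}\,\frac{d(\sigma_e\mu_{ve})}{\sigma_e\mu_{ve}} . \tag{10}$$

This is the conservation law announced in Section 2. By (5) and the first two items, the absolute value of its right side has integral at most $C$. The coefficients on the left lie in $[1/6,3]$. Hence, if all links at $v$ except one are steady, the remaining link is steady too, with a larger $C$.

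Apply this at a leaf of $T$, remove the leaf from $T$, and repeat. After $n-1$ steps every link is steady. So on each cell, every $y_{ue}/\sigma_e$ stays in an interval of bounded length, and its ceiling takes boundedly many values. ∎

**Proof of Theorem 1.** By Proposition 1 and Lemma 1, it remains to count $B_\varepsilon$.

For each vector $\sigma$, choose a spanning tree $T(\sigma)$ which omits a link with the largest $\sigma_e$. This is possible because there are no bridges. On each of the $r$ links outside the tree, $b_{ue}$ takes at most $2/\sigma_e+2\le6/\sigma_e$ values. By Lemma 2,

$$|B_\varepsilon|\le C\sum_\sigma\ \prod_{e\notin T(\sigma)}\sigma_e^{-1}.$$

Write $\sigma_e=2^{a_e}\sigma_*$, where $\sigma_*$ is the least power of $2$ exceeding $\varepsilon/(2K)$ and the $a_e$ are nonnegative integers. Fix the tree and the $r$ exponents outside it. No exponent on the tree exceeds their maximum. The number of trees is bounded, so

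$$|B_\varepsilon|\le C\sigma_*^{-r}\sum_{a\in\mathbb Z_{\ge0}^{\,r}}\bigl(1+\max_ia_i\bigr)^{n-1}\,2^{-a_1-\dots-a_r}\le C\varepsilon^{-r},$$

because the series converges. ∎

**Remark 4.** The constant comes from quantifier elimination and may be very large. We make no claim that Algorithm 1 is efficient. Semialgebraicity was used only through (S1)–(S3), whose analogues hold uniformly in definable families of any o-minimal expansion of the real field [11]. The bound $O(\varepsilon^{-r})$ therefore also holds for each model which satisfies (A1) and (A2) and is definable in such a structure.

## 5. Sharpness of the exponent

The coordinator might send prices, or some coded information, instead of allocations. We show that this cannot lower the worst-case exponent.

**Definition 5.** An *$\varepsilon$-scheme* consists of a broadcast message $m(\gamma)$ and local rules $c_v(m,\gamma_v)\in G_v(\gamma_v)$, such that for every $\gamma\in\Gamma$ the resulting controls satisfy (1) to within $2\varepsilon$. All these mappings are arbitrary.

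Every $\varepsilon$-menu gives an $\varepsilon$-scheme whose messages are its entries.

**Theorem 3.** *For every network and every set $V_0$ with $r\ge1$, there is a linear model satisfying (A1)–(A3) in which, for every $\varepsilon>0$, each $\varepsilon$-scheme uses at least $(5Nr\varepsilon)^{-r}$ messages.*

**Proof.** Extend a maximal forest of the subgraph induced by $V_0$ to a spanning tree $T$. Let $E'$ be the set of links outside $T$ which have an uncertain end. Then $|E'|=r$.

Order the subsystems with the certain ones first. Let each $e\in E'$ be *owned* by its later end, which is uncertain. The disturbance $\gamma_v$ consists of one number $\gamma_e\in[0,1/r]$ for each link owned by $v$. Put $P_v(c_v,\gamma_v)=c_v$ and

$$G_v(\gamma_v)=\Bigl\{c_v\in[-1,1]^{E_v}:\ \sum_{e\in E_v}c_{ve}=0,\quad c_{ve}=\gamma_e\ \text{ if $v$ owns $e$}\Bigr\}.$$

For each $e\in E'$, send a suitably oriented flow of size $\gamma_e$ around the cycle which $e$ closes in $T$. The sum of these flows is a feasible control. So (A1) holds, and (A2) and (A3) are clear.

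In an $\varepsilon$-scheme, the $N$ numbers $c_{ue}+c_{ve}$ are at most $2\varepsilon$ and add up to zero. Therefore

$$|c_{ue}+c_{ve}|\le2N\varepsilon . \tag{11}$$

Restrict each $\gamma_e$ to the multiples of $5N\varepsilon$. This leaves at least $(5Nr\varepsilon)^{-r}$ disturbances. We claim that the message identifies which of them occurred.

Suppose that the controls of the subsystems before $v$ have been recovered from the message. If $v$ owns $e=uv$, then $c_{ue}$ is known, and (11) identifies the grid value $\gamma_e=c_{ve}$. Thus $\gamma_v$ is known, and with it $c_v(m,\gamma_v)$. The first subsystem owns no link, so induction recovers all of $\gamma$. ∎

This successive decoding is the usual acyclic argument of index coding [7].

**Remark 5.** Theorems 1 and 3 give an exact structural criterion. Assumption (A1) guarantees feasible control without any communication, for all models on a given network, if and only if no cycle passes through an uncertain subsystem.

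We now allow dependent disturbances. Partition the subsystems into $p$ groups, each member of $V_0$ forming a group by itself. In (A1), replace $\Gamma$ by a product over the groups $Q$ of nonempty sets $\Gamma_Q\subset\prod_{v\in Q}\Gamma_v$ of format at most $D$.

**Theorem 4.** *Under the modified (A1), together with (A2) and (A3), there is for each $\varepsilon\in(0,1]$ an $\varepsilon$-menu with at most $C\varepsilon^{-r'}$ entries, where*

$$r'=N-p+1-r_0 .$$

*For every network and partition, there are a linear model and a constant $\kappa>0$ such that every $\varepsilon$-menu has at least $\kappa\varepsilon^{-r'}$ entries.*

**Proof.** Merge each group into one subsystem, incorporating its internal links in the control set. Let $N'$ be the total number of internal links. Theorem 1 gives a menu of size $C\varepsilon^{-(r'-N')}$ for the merged network. On an internal link $e=uv$, round $P_{ue}$ up to a multiple $b_{ue}$ of $\varepsilon$. Then (2) holds at both ends, and at most $4/\varepsilon$ values occur. Combining each entry with all such values proves the upper bound.

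For the lower bound we may assume $r'\ge1$. In the model of Theorem 3, replace the condition $\sum_ec_{ve}=0$ by $\sum_ec_{ve}=d_v$. Here $d_v$ is a further disturbance, and the $d_v$ add up to zero in each group. Choose one representative of each group. The $\gamma_e$, together with the $d_v$ of the other members, form $r+n-p=r'$ free coordinates. Let each of them range over $[0,1/r']$.

Route each free $d_v$ through $T$ to the representative of its group, and add the cycle flows. This gives a feasible control.

Suppose that $b$ $\varepsilon$-serves $\gamma$, with controls $c$. The $2N$ numbers $c_{ve}-b_{ve}$ are at most $\varepsilon$ and add up to zero, so each has modulus at most $2N\varepsilon$. Hence $b$ determines all free coordinates to within $O(\varepsilon)$, and it serves a set of volume $O(\varepsilon^{r'})$. ∎

Thus each additional independent group lowers the exponent of menus by exactly one.

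## 6. Two examples

In both examples the demands are bounded by an absolute constant. Scaling them into $[-1,1]$ does not affect the exponents.

**Example 1 (convexity cannot be dropped).** Join subsystems $u$ and $v$ by two links, so that $r=1$. Their disturbances are $p\in[0,1]^2$ and $q\in[0,1]^2$. Let $\varepsilon\le1/2$, $\delta=2\varepsilon$, $\mathbf 1=(1,1)$ and $w=(10,-10)$. Each subsystem chooses one of three modes.

| Mode | Demand of $u$ | Demand of $v$ |
|---|---|---|
| 0 | $p-\delta\mathbf 1$ | $-q-\delta\mathbf 1$ |
| 1 | $(\delta-p_1)\mathbf 1+w$ | $(\delta+q_1)\mathbf 1-w$ |
| 2 | $(\delta-p_2)\mathbf 1-w$ | $(\delta+q_2)\mathbf 1+w$ |

If $p_i-q_i\ge2\delta$ for some $i$, the common mode $i$ is feasible. Otherwise the common mode 0 is feasible. So (A1) holds, and (A3) holds with a format independent of $\varepsilon$.

When $p=q$, only the common mode 0 satisfies (1) to within $2\varepsilon$. A serving allocation must then have $\|b_u-p\|_\infty\le3\varepsilon$. Hence at least $(6\varepsilon)^{-2}$ entries are needed.

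**Example 2 (compactness cannot replace semialgebraicity).** For each $n\ge3$ we construct a bilinear model on a ring of $n$ subsystems, so that $r=1$. It satisfies (A1) and (A2) and has compact disturbance sets. Along a sequence $\varepsilon\to0$, its menus need $\Omega(\varepsilon^{-(n-1)/4})$ entries. Implied constants here depend only on $n$.

Subsystem $v$ has disturbance $(s_v,t_v)$. It draws $c_v\in[-2,2]$ from its predecessor and supplies $(1+s_v)c_v+t_v$ to its successor. The constraints are

$$c_{v+1}\le(1+s_v)c_v+t_v\qquad(v\bmod n). \tag{12}$$

For a positive integer $M$ put $\delta_M=1/(30n^3M^4)$ and

$$S_M=\bigl\{\delta_M\,(2nMi+j,\ j+1):\ i,j\in\mathbb Z,\ |i|,|j|\le M\bigr\}.$$

On $S_M$ we have $|s|,|t|\le3n\delta_MM^2$. Choose $M_1<M_2<\cdots$ growing so fast that $|s|,|t|\le\delta_{M_k}/(6n)$ on $S_{M_l}$ whenever $l>k$. Let each $\Gamma_v$ be the compact set $\{0\}\cup\bigcup_kS_{M_k}$.

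*Feasibility.* If all disturbances vanish, take $c=0$. Otherwise let $M$ be the least $M_k$ for which some disturbance lies in $S_{M_k}$, and put $\delta=\delta_M$. Call $v$ *coarse* if its disturbance lies in $S_M$, with indices $(i_v,j_v)$. Put $i_v=j_v=0$ for the other subsystems. Number the ring so that $n$ is coarse, and define

$$d_v(\xi)=\delta\bigl((2nMi_v+j_v)\xi+j_v\bigr).$$

The equation $\sum_vd_v(\xi)=0$ has a solution with $|\xi|\le1$. If $\sum i_v=0$, take $\xi=-1$. Otherwise use $|\sum(2nMi_v+j_v)|\ge nM\ge|\sum j_v|$.

Put $c_1=\xi$ and $c_{v+1}=c_v+d_v(\xi)-\delta/(2n)$ for $v<n$. Then $|c_v-\xi|\le5n^2\delta M^2\le1$. A coarse subsystem supplies

$$c_v+d_v(\xi)+\delta+s_v(c_v-\xi)\ge c_v+d_v(\xi)+\delta/2,$$

and any other subsystem supplies at least $c_v-\delta/(2n)$. This gives (12) for $v<n$. It also gives (12) for $v=n$, because $c_n+d_n(\xi)\ge\xi-\delta/2$.

*Size of a menu.* Let $M=M_k$ and $\varepsilon=\delta=\delta_M$. Consider the disturbances in $S_M^n$ with $\sum i_v=\sum j_v=0$. There are $\Omega(M^{2(n-1)})$ of them.

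Suppose that an allocation, passing $x_v$ from $v$ to $v+1$, serves one of them. Then $|x_v|\le4$ and

$$x_v-x_{v-1}\le s_vx_{v-1}+\delta j_v+4\delta .$$

The left sides add up to zero and the right sides are $O(\delta M^2)$. So every $x_v$ is within $O(\delta M^2)$ of $\xi:=x_n$. Since $\delta^2M^4=O(\delta)$, it follows that

$$x_v-x_{v-1}-d_v(\xi)\le O(\delta).$$

These differences also add up to zero, so each is $O(\delta)$ in modulus.

The allocation therefore determines $2nM\xi\,i_v+(1+\xi)j_v$ to within $O(1)$. One of the two coefficients has modulus at least $1/2$, so only $O(M)$ pairs $(i_v,j_v)$ are possible for each $v$. The last pair is determined by the others. One allocation thus serves $O(M^{n-1})$ of these disturbances, and a menu needs

$$\Omega(M^{n-1})=\Omega\bigl(\varepsilon^{-(n-1)/4}\bigr)$$

entries. Without (A3), therefore, no function of the cycle rank bounds the exponent.

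## References

1. K. J. Arrow, G. Debreu, Existence of an equilibrium for a competitive economy, Econometrica 22 (1954), pp. 265–290.
2. A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Math. Program. 99 (2004), pp. 351–376.
3. A. Ben-Tal, A. Nemirovski, Robust solutions of uncertain linear programs, Oper. Res. Lett. 25 (1999), pp. 1–13.
4. D. Bertsimas, C. Caramanis, Finite adaptability in multistage linear optimization, IEEE Trans. Automat. Control 55 (2010), pp. 2751–2766.
5. J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
6. J. M. Borwein, S. P. Fitzpatrick, Duality inequalities and sandwiched functions, Nonlinear Anal. 46 (2001), pp. 365–380.
7. Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol, Index coding with side information, IEEE Trans. Inform. Theory 57 (2011), pp. 1479–1494.
8. M. Brdys, Finding a feasible control for real process under uncertainty, Institute of Automatic Control, Technical University of Warsaw.
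9. F. H. Clarke, Yu. S. Ledyaev, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994), pp. 1075–1083.
10. G. Darivianakis, A. Georghiou, S. Shafiee, J. Lygeros, A robust optimization approach to network control using local information exchange, arXiv:2405.00148.
11. L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
12. W. Findeisen, F. N. Bailey, M. Brdyś, K. Malinowski, P. Tatjewski, A. Woźniak, Control and Coordination in Hierarchical Systems, Wiley, 1980.
13. J. Kornai, T. Lipták, Two-level planning, Econometrica 33 (1965), pp. 141–169.
14. J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), pp. 257–266.
15. A. Marandi, D. den Hertog, When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent?, Math. Program. 170 (2018), pp. 555–568.
16. K. Mount, S. Reiter, The informational size of message spaces, J. Econom. Theory 8 (1974), pp. 161–192.
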